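# UNDECIDABLE CONVERGENCE OF DETERMINISTIC FULLY INFORMED PARTICLE SWARMS ON A PARABOLA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized particle swarm iteration of Campana, Fasano and Peri on $f(x)=x^2$, with constant coefficients and in exact arithmetic. For every positive rational choice of inertia and attraction satisfying their stability condition, we construct one finite swarm, with a directed neighbourhood graph, and a sequence of rational initial states. In each run, either the best initial value is never improved, or the best point converges to the minimizer at a geometric rate. No algorithm can tell which case occurs. If the attraction exceeds 1, the graph can be taken strongly connected.

**Key Words:** Particle Swarm Optimization, Derivative-free methods, Stationary points, Stopping rules, Undecidability.

**AMS Subject Classification:** 90C56, 90C59, 03D35.

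## 1 Introduction

In simulation-based design each function value is expensive, and derivatives are often unavailable. Particle Swarm Optimization (PSO) [9] is a popular heuristic for the resulting problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1}$$

A PSO run may stop improving far from any stationary point. Its user would like to know whether further evaluations will ever be repaid.

Campana, Fasano and Peri [5] consider a generalized PSO iteration, in which each particle is attracted by the best positions of all the particles. They write it as a time-invariant system, and give an eigenvalue condition under which its free response vanishes. Since this condition does not yield stationarity, they add a linesearch safeguard, which costs extra evaluations. This suggests the following question.

*Given the coefficients, the initial state and a formula for $f$, can one determine whether the unmodified iteration will approach a stationary point?*

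We show that one cannot, even for $n=1$ and $f(x)=x^2$. The result holds for **every** positive rational pair of inertia and attraction satisfying the eigenvalue condition. All particles use this same pair, and each weights its informants equally. Only the neighbourhood graph and the initial state are designed. It follows that the final value of a run cannot be approximated by an algorithm, and that no stopping rule recognizes permanent stagnation correctly.

When the attraction exceeds 1, as it does for the usual constriction parameters, the graph can be strongly connected. Some restriction is needed for this refinement. If the eigenvalues are real and positive, the graph is strongly connected and each particle informs itself, we prove that the final value on $x^2$ is computable.

All results concern constant coefficients and exact arithmetic. They make no claim about randomly redrawn coefficients or typical initial states.

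Subscripts label particles, and the iteration is written in parentheses, so that $z^k$ is always a power. The indicator of a set $F$ is $\mathbf 1_F$.

Sections 2-3 describe the iteration and earlier work. Sections 4-5 prepare the tools. Section 6 builds a network which executes a program, and Section 7 proves the main results.

## 2 A time-invariant scheme for PSO

For $j=1,\dots,P$ and $k\ge0$ we consider

$$
\begin{aligned}
v_j(k+1)&=a\,v_j(k)+\omega\Big[\sum_{h=1}^P\pi_{jh}\,p_h(k)-x_j(k)\Big],\\
x_j(k+1)&=x_j(k)+v_j(k+1),
\end{aligned}\tag{2}
$$

where $\Pi=(\pi_{jh})$ is a row-stochastic matrix. The *memory* $p_j$ is given by $p_j(0)=x_j(0)$ and

$$
p_j(k+1)=\begin{cases}x_j(k+1)&\text{if } f(x_j(k+1))<f(p_j(k)),\\ p_j(k)&\text{otherwise.}\end{cases}\tag{3}
$$

We write $p_g(k)$ for a best memory at step $k$. This is the time-invariant system (5) of [5], with $a=\chi_jw_j$ and $\omega\pi_{jh}=\chi_jc_{h,j}r_{h,j}$ in the notation used there.

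We say that $h$ *informs* $j$ if $\pi_{jh}>0$. This relation defines the neighbourhood graph. A swarm is *regular* if every particle has the same number $Q$ of informants, itself included, and gives each the weight $1/Q$. Regular swarms are deterministic versions of the fully informed swarms of [14].

**Assumption 2.1** *We have $n=1$ and $f(x)=x^2$. The numbers $a,\omega$ are rational, with $0<a<1$ and $0<\omega<2(1+a)$.*

This assumption is in force throughout. Let $\lambda_1,\lambda_2$ be the possibly complex roots of $\lambda^2-(1+a-\omega)\lambda+a$, and let $\bar\lambda=\max_i|\lambda_i|$. For positive $a,\omega$, the inequalities in Assumption 2.1 are equivalent to $\bar\lambda<1$, which is condition (14) of [5].

Set $x_j(-1)=x_j(0)-v_j(0)$, and define

$$\mathcal Dy(k)=\frac{y(k+1)-(1+a-\omega)y(k)+a\,y(k-1)}{\omega}.$$

Then (2) reads $\mathcal Dx_j(k)=\sum_h\pi_{jh}p_h(k)$ for $k\geq0$. Moreover $\mathcal D\zeta^k=\mu(\zeta)\zeta^k$, where

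$$\mu(\zeta)=\frac{(\zeta-\lambda_1)(\zeta-\lambda_2)}{\omega\zeta}=1+\frac{\zeta+a/\zeta-1-a}{\omega}.$$

Since $\bar\lambda\ge\sqrt a$, the function $\mu$ is positive and strictly increasing on $(\bar\lambda,1]$, with $\mu(1)=1$. We fix rational numbers

$$\bar\lambda<z_-<z<z_+<1.$$

## 3 Issues on predicting the outcome of a run

The classical parameter analyses [8, 16] freeze the memories. Later work allows them to vary, under hypotheses on their distributions [3, 7]. These studies concern stability, and it is known that PSO can fail to approach a minimizer [11, 17]. Convergence results and stopping rules for stochastic variants can be found in [4] and [1], respectively. Examples of failure show that a particular condition is insufficient, but they leave room for a finer test. Our aim is to exclude every exact test for (2)-(3).

The closest result in the optimization literature is that of Loscos, Martí-Oliet and Rodríguez [12]. They prove that a general model of stochastic local search is Turing complete, by constructing a genetic algorithm, and they outline a similar argument for PSO. There the components of the method and the problem may be tailored to the simulation. Here the update rule, its two parameters and the objective function are all prescribed.

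Universal computation is also known for piecewise affine and saturated linear systems [10, 2]. Chazelle [6] obtained it for averaging dynamics whose stochastic matrix switches according to a designed function of the state. We borrow two of his devices: negated copies of the agents supply negative weights, and the computation takes place on a shrinking scale. Computing with pulses and thresholds is familiar from spiking neural networks [13].

These simulations do not apply directly to (2)-(3), for two reasons.

1. The matrix $\Pi$ is constant. The only nonlinearity is (3), and it is irreversible, since $|p_j(k)|$ never increases.
2. Every signal passes through a prescribed second order recurrence. Its response may be weak or oscillatory, and it never dies out in finite time.

We overcome both with a pair of particles which miss one memory update simultaneously. In the difference of their memories all transients cancel, and an exact pulse remains.

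## 4 Our simulation framework

It is convenient first to allow negative weights and external terms. A *network* is a finite set of *units*. Each has a position $x_j$ and a memory $p_j$ obeying (3), and

$$\mathcal Dx_j(k)=\sum_h w_{jh}\,p_h(k)+r_j(k),\qquad k\ge0. \tag{4}$$

The weights $w_{jh}$ are rational. The *drive* $r_j$ belongs to the space $\mathcal R$ of rational combinations of the sequences $1$, $z^k$ and $z_-^k$. The *load* of unit $j$ is $\sum_h|w_{jh}|$. The values $x_j(-1),x_j(0)$ determine the run uniquely.

**Proposition 4.1** *Consider a network without drives, with all loads at most 1, and with $w_{jj}>0$ whenever the load of $j$ equals 1. There is a regular swarm, each of whose particles is assigned a unit $j$ and a sign, with the following property. Every unit is assigned to some particle, and if each particle starts in the initial state of its sequence $\pm x_j$, then it follows that sequence forever.*

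*If all loads are less than 1, the swarm can be taken strongly connected. In that case one may also replace regularity by the requirement that all entries of $\Pi$ be positive and rational.*

**Proof.** Let there be $U$ units, and put $\delta_j=(1-\sum_h|w_{jh}|)/(2U)$. Replace unit $j$ by two particles $j^+,j^-$, with

$$\pi_{j^\pm h^\pm}=\max\{w_{jh},0\}+\delta_j,\qquad \pi_{j^\pm h^\mp}=\max\{-w_{jh},0\}+\delta_j .$$

This matrix is stochastic and has a positive diagonal. It is positive if all loads are less than 1. When $p_{h^\pm}=\pm p_h$ for all $h$, the attractor of $j^\pm$ is $\pm\sum_hw_{jh}p_h$. Since $f$ is even, induction gives $x_{j^\pm}=\pm x_j$ and $p_{j^\pm}=\pm p_j$.

Now write the entries of this matrix as $m_{ih}/Q$, with every nonzero integer $m_{ih}$ at least 2. Replace each particle $i$ by $Q$ identical copies $(i,c)$, where $c\in\mathbb Z/Q\mathbb Z$. Let the informants of $(i,c)$ be the particles $(h,c+l)$ with $0\le l<m_{ih}$. This swarm is regular, and the copies follow their originals. If all $m_{ih}$ are positive, then $(i,c)$ is informed by every $(h,c)$ and $(h,c+1)$, so the graph is strongly connected. □

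The drives can be produced by the network itself.

**Proposition 4.2** *Consider a network with all loads less than 1. Its drives can be replaced by finitely many new units, without changing the trajectories of the old ones. The new units have fixed rational initial states, and their positions have modulus greater than 1 for all $k\ge0$. The enlarged network satisfies the hypotheses of Proposition 4.1. If $\omega>1$, all its loads can be made less than 1.*

**Proof.** Let $R>1$ be rational. Add an *anchor* with self-weight 1, at rest at $R$, so that its memory is $p_\star\equiv R$. For $\zeta\in\{z,z_-\}$ add a unit obeying

$$\mathcal Dx_\zeta=\mu(\zeta)\,p_\zeta+\frac{1-\mu(\zeta)}{R}\,p_\star .$$

Its load is less than 1. The positive decreasing sequence $x_\zeta=p_\zeta=1+R\zeta^k$ is a solution, and we initialize the unit on it. Since

$$1=p_\star/R,\qquad \zeta^k=p_\zeta/R-p_\star/R^2,$$

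each drive is a combination of the new memories, with weights $O(1/R)$. For large $R$ the old loads remain below 1.

Only the anchor has load 1. Suppose now that $\omega>1$. We replace the anchor by a unit which jumps back and forth over the minimizer and never improves.

Let $\sigma$ range over the two sequences of period four $(1,1,-1,-1,\dots)$ and $(1,-1,-1,1,\dots)$, indexed from $k=0$. The shifted sequence $\sigma'(k)=\sigma(k+1)=-\sigma(k-1)$ is, up to sign, the other one. For rational $\xi\in(0,1)$ put

$$u_{\sigma,i}(k)=\sigma(k)(1+i\xi^k),\qquad i=1,2.$$

With $\delta=\xi-a/\xi-(1-a)$, substitution gives

$$\omega\,\mathcal Du_{\sigma,i}=(\omega-1-a)u_{\sigma,i}+(1-a)u_{\sigma',i}+i\delta\,(u_{\sigma',2}-u_{\sigma',1}).$$

Each $|u_{\sigma,i}|$ decreases strictly, so memory and position coincide. These four sequences therefore form a run of a network without drives, whose loads are at most

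$$\frac{|\omega-1-a|+1-a+4|\delta|}{\omega}=\frac{\max\{2-\omega,\ \omega-2a\}+4|\delta|}{\omega}.$$

This is less than 1 when $\xi$ is close to 1.

Add a fifth unit following $(5u_{\sigma,1}-3u_{\sigma,2})/8=\sigma(k)(2-\xi^k)/8$, for the first sequence $\sigma$. Its weights are the same combination of the weights above, so its load is less than 1. Its modulus increases strictly, so its memory is always $1/8$. Multiplying all five trajectories by $8R$ gives the required anchor. □

## 5 Preliminary results on memories and pulses

Give each unit a *baseline* $\bar x_j\in\mathcal R$, and write

$$y_j=x_j-\bar x_j,\qquad q_j=p_j-\bar x_j.$$

We call $y_j$ the *deviation*. With the drive $r_j=\mathcal D\bar x_j-\sum_hw_{jh}\bar x_h$, which lies in $\mathcal R$, equation (4) becomes

$$\mathcal Dy_j=\sum_hw_{jh}\,q_h. \tag{5}$$

Thus the baselines may be chosen freely. A unit has *threshold* $\beta$ if its baseline is $1+\beta z^{k+1}/(1-z)$. Define the *slope* of a sequence $y$ by

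$$\tau[y](k)=z^{-k}\big(y(k)-y(k-1)\big).$$

A unit with threshold $\beta$ then satisfies

$$x(k)-x(k-1)=z^k\big(\tau[y](k)-\beta\big). \tag{6}$$

The *pulse train* of a set $F$ of integers is $e_F(k)=z^k\mathbf 1_F(k)$. We abbreviate $e_{\{t\}}$ to $e_t$.

**Proposition 5.1** *Consider a unit with threshold $\beta$, whose deviation $y$ tends to 0 and has slope $\tau$. Let $F$ be a set of positive integers. Suppose that for every $k\ge1$*

$$
\begin{cases}\tau(k)<\beta&\text{if }k\notin F,\\[2pt] 0<\tau(k)-\beta<z\,\big(\beta-\tau(k+1)\big)&\text{if }k\in F.\end{cases}\tag{7}
$$

*Then $x(k)>1$ for all $k\ge0$, and $q=y-(\tau-\beta)\,e_F$.*

**Proof.** By (6), we have $x(k)<x(k-1)$ for $k\notin F$, and $x(k+1)<x(k-1)<x(k)$ for $k\in F$. In particular, $F$ contains no two consecutive integers. The terms $x(k)$ with $k\ge0$ and $k\notin F$ decrease strictly to 1, so all positions exceed 1. Rule (3) then gives $p(k)=x(k)$ off $F$, and $p(k)=x(k-1)$ on $F$. The formula follows from (6). □

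Suppose that two units have the same deviation, have thresholds $\beta$ and $\beta+1$, and satisfy the proposition with the same $F$. If $q'$ and $q''$ denote their respective sequences $q$, then

$$q''-q'=e_F. \tag{8}$$

This identity is exact, although (7) consists only of inequalities.

We next describe the linear responses. Fix a rational $\eta>0$, and consider sequences which vanish for all sufficiently negative $k$. Among these, let $Gu$ be the solution of $\mathcal Dy=\eta u$, and let $I_\zeta u$ be the solution of $\mathcal Dy=\mu(\zeta)y+\eta u$. Their values at $k$ depend only on the values of $u$ before $k$. On the series $\hat y(s)=\sum_k y(k)z^{-k}s^k$, these operators act as multiplication by

$$
\hat G(s)=\frac{\eta\omega s/z}{(1-\lambda_1s/z)(1-\lambda_2s/z)},\qquad
\hat I_\zeta(s)=\frac{\eta\omega s/z}{(1-\zeta s/z)\big(1-as/(\zeta z)\big)}. \tag{9}
$$

Furthermore $\sum_k\tau[y](k)s^k=(1-s/z)\hat y(s)$. For $\zeta\in[z_-,z_+]$, every pole in (9) other than $z/\zeta$ has modulus at least $z/\bar\lambda>1$. Replacing the input $e_0$ by $e_t$ delays the slope of the response by $t$ steps, without changing its size.

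The rate $\zeta=z$ allows us to store an integer. For $\zeta_0\in(z_-,z)$ define the positive numbers

$$\kappa_1=\frac{\eta\omega}{z-a/z},\qquad \kappa_2=\frac{\eta\kappa_1}{\mu(z)-\mu(\zeta_0)},\qquad \kappa_3=\frac{\eta\kappa_2}{\mu(z)},\qquad \gamma_i=\Big(\frac1z-1\Big)\kappa_i .$$

Observe that $\gamma_3\to\infty$ as $\zeta_0\uparrow z$.

**Proposition 5.2** *Let $E^+,E^-$ be disjoint sets of positive integers, and let $C_0\geq0$. Put*

$$u=e_{E^+}-e_{E^-},\qquad C(k)=C_0+|E^+\cap[1,k)|-|E^-\cap[1,k)|,$$

$$Y_1=I_zu+C_0\kappa_1z^k,\qquad Y_2=I_{\zeta_0}I_zu+C_0\kappa_2z^k,\qquad Y_3=GI_{\zeta_0}I_zu+C_0\kappa_3z^k.$$

*Then each $Y_i$ tends to 0, and*

$$\mathcal DY_1=\mu(z)Y_1+\eta u,\qquad \mathcal DY_2=\mu(\zeta_0)Y_2+\eta Y_1,\qquad \mathcal DY_3=\eta Y_2.$$

*There are constants $\Gamma>0$ and $\vartheta\in(0,1)$, independent of $C_0$ and $E^\pm$, such that*

$$\big|\tau[Y_i](k)+\gamma_iC(k)\big|\le\Gamma\vartheta^{\,k-t}. \tag{10}$$

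*Here $t$ is the last element of $E^+\cup E^-$ strictly before $k$. If there is none, the left side vanishes.*

**Proof.** The three equations follow from the definitions. By (9), the series of $I_ze_0$, $I_{\zeta_0}I_ze_0$ and $GI_{\zeta_0}I_ze_0$ equal $\kappa_i/(1-s)$, for $i=1,2,3$ respectively, plus a function analytic on a disc of radius greater than 1. After division by $z^k$, these responses therefore converge exponentially to $\kappa_i$. Their slopes converge exponentially to $-\gamma_i$.

Summing over the pulses before $k$, which occur at distinct times, gives $Y_i(k)=O((k+1)z^k)$. It also gives (10), since the errors are bounded by a geometric series and the term $C_0\kappa_iz^k$ has slope exactly $-\gamma_iC_0$. □

To regenerate a pulse, we need a response which crosses a threshold at exactly one step, with a large margin.

**Proposition 5.3** *For every $K>0$ there are a rational $\zeta_1\in(z_-,z)$ and an integer $d\ge5$ such that $T=\tau[-GI_{\zeta_1}^4e_0]$ is absolutely summable and*

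$$T(k)\le T(d)-K\qquad\text{for all integers }k\ne d. \tag{11}$$

**Proof.** Write $\zeta_1=ze^{-\epsilon}$, with $\epsilon>0$ small. By (9),

$$\sum_kT(k)s^k=\frac{\Psi_\epsilon(s)}{(1-e^{-\epsilon}s)^4},\qquad
\Psi_\epsilon(s)=\Big(\frac sz-1\Big)\hat G(s)\left(\frac{\eta\omega s/z}{1-as/(\zeta_1z)}\right)^4.$$

In particular $T(k)=0$ for $k<5$. Fix $1<\rho<z/\bar\lambda$. For small $\epsilon\ge0$, the functions $\Psi_\epsilon$ are analytic and uniformly bounded on $|s|\le\rho$, and they depend continuously on $\epsilon$. Also $\Psi_0(1)>0$. Subtracting the principal part at $s=e^\epsilon$ and applying Cauchy's estimate on $|s|=\rho$, we obtain

$$T(k)=\Theta_\epsilon(k)e^{-\epsilon k}+O(\rho^{-k}),\qquad k\ge0,$$

uniformly in small $\epsilon$. Here $\Theta_\epsilon$ is a real cubic polynomial whose coefficients are continuous up to $\epsilon=0$. Its leading coefficient tends to $c=\Psi_0(1)/6>0$. This proves summability.

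As $\epsilon\to0$, the functions $\Phi_\epsilon(u)=\epsilon^3\Theta_\epsilon(u/\epsilon)e^{-u}$ converge to $cu^3e^{-u}$, uniformly on $[0,\infty)$ and together with their first two derivatives. The limit vanishes at infinity and has a unique, nondegenerate maximum at $u=3$. Hence, for small $\epsilon$, the function $\Phi_\epsilon$ has a unique maximizer $u_\epsilon$, which is continuous in $\epsilon$ and tends to 3. Moreover

$$\Phi_\epsilon(u_\epsilon)-\Phi_\epsilon(u)\ge c'\min\{1,(u-u_\epsilon)^2\},\qquad u\ge0,$$

with $c'>0$ independent of $\epsilon$.

The continuous function $u_\epsilon/\epsilon$ tends to infinity. Thus there are arbitrarily small $\epsilon$ for which it is an integer $d\ge5$. For every other integer $k\geq0$ we have $|\epsilon k-u_\epsilon|\ge\epsilon$, so

$$T(d)-T(k)\ge c'/\epsilon-O(1).$$

Choose such an $\epsilon$ making the right side at least $K+1$. The sequence $T$ depends continuously on $\zeta_1<z$ in the supremum norm, so a nearby rational $\zeta_1$ satisfies (11). Negative $k$ are covered because $T(k)=T(0)=0$. □

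## 6 A network which executes a program

A *counter machine* has finitely many counters, holding nonnegative integers, and finitely many instructions. Apart from HALT, an instruction is of one of two kinds.

- An *increment* adds 1 to a counter and jumps to a specified instruction.
- A *test* jumps to one specified instruction if a counter is zero. Otherwise it subtracts 1 from that counter and jumps to another specified instruction.

We use the following classical theorem [15]. *For every recursively enumerable set $\mathcal A\subseteq\mathbb N$ there is a counter machine which, started with $N$ in its first counter and zero in the others, halts if and only if $N\in\mathcal A$.* We may assume that its initial instruction is not HALT.

Our network has two kinds of components. The *input* $u$ of a component is a signed sum of sequences $q_h$.

- An *integrator of rate $\zeta$* is a unit obeying $\mathcal Dy=\mu(\zeta)q+\eta u$.
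- A *gate* is a pair of units, both obeying $\mathcal Dy=\eta u$, with thresholds $T(d)-4$ and $T(d)-3$. Its *output* is the difference $q''-q'$ in (8).

All integrators have a common threshold $\beta_*$, chosen below. Table 1 gives the construction.

---

**Data.** Take a machine with $m$ instructions. Choose, in this order:

- a rational $\eta>0$ with $\mu(z_+)+6m\eta<1$;
- a rational $\zeta_0\in(z_-,z)$ with $\gamma_3\ge7$, and $\Gamma,\vartheta$ from Proposition 5.2;
- $K>\Gamma+5+6/z$, and $\zeta_1,d,T$ from Proposition 5.3;
- an integer $L>d$ with $\Gamma\vartheta^L\le1$ and $\sum_{k\ge L}|T(k)|\le1$.

**Step 1.** A *repeater* consists of four integrators of rate $\zeta_1$ and one gate. The first integrator receives the input of the repeater, and each later one receives the sequence $q$ of its predecessor. The gate receives $-q_4$, where $q_4$ belongs to the fourth integrator. Its output is the output of the repeater.

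**Step 2.** For each instruction other than HALT, form a line of $L$ repeaters, each feeding the next.

**Step 3.** For each counter, take an integrator of rate $z$ feeding an integrator of rate $\zeta_0$. Denote the sequence $q$ of the latter by $q_{\rm c}$.

**Step 4.** An increment has one *branch*, the output of its line. For a test, attach to the last repeater of its line a *test gate*, with input $-q_4+q_{\rm c}$ for the counter concerned. The *zero branch* is the output of the test gate. The *nonzero branch* is the output of the line minus the zero branch.

**Step 5.** Feed the line of each instruction with the sum of the branches which jump to it. Feed each counter with the sum of its increment branches minus the sum of its nonzero branches.

**Step 6.** Feed one further integrator $\mathsf W$, of rate $z_+$, with the sum of the branches which jump to HALT.

---

*Table 1. The network associated with a counter machine.*

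Every input has at most $6m$ terms, so all loads are less than 1. The network does not depend on $N$.

**Proposition 6.1** *There are a rational $\beta_*$ and rational initial states, depending affinely on $N\in\mathbb N$, for which all positions of the network in Table 1 exceed 1 at every $k\ge0$. If the machine does not halt on $N$, then $q_{\mathsf W}\equiv0$. If it halts, then $q_{\mathsf W}=I_{z_+}e_t$ for some $t\ge1$.*

**Proof.** We define candidate deviations from the computation of the machine, and then check that they solve the network equations.

*The candidate.* Let $\ell_0,\ell_1,\dots$ be the instructions visited. Put

$$t_i=-1+iLd,\qquad E_\ell=\{t_i:\ell_i=\ell\}.$$

To repeater number $l\in\{1,\dots,L\}$ in the line of $\ell$, assign the set $E=E_\ell+(l-1)d$. Give its integrators the deviations $I_{\zeta_1}e_E,\dots,I_{\zeta_1}^4e_E$. Give both units of its gate the deviation $-GI_{\zeta_1}^4e_E$, and put $F=E+d$ for this gate.

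For a counter, let $C_0$ be its initial content. Let $E^+$ and $E^-$ consist of the times $t_{i+1}$ for which execution $i$ increments or decrements it, respectively. Give its two integrators the deviations $Y_1,Y_2$ of Proposition 5.2. Then $C(k)\ge0$ for all $k$, and $C(t_{i+1})$ is the content just before execution $i$.

Give both units of a test gate the deviation $-GI_{\zeta_1}^4e_E+Y_3$, where $E$ belongs to its repeater. For this gate put $F=\{k\in E+d:C(k)=0\}$. Finally, give $\mathsf W$ the deviation $I_{z_+}e_{E_{\rm HALT}}$.

All these deviations tend to 0. At $k=-1,0$ they involve only the starting pulse at $t_0=-1$ and the terms $C_0\kappa_iz^k$. They therefore define a rational initial state which is affine in $N$.

*The integrators.* We claim that their slopes are bounded above, uniformly in $k$ and $N$. In a repeater this holds because, by (9), the slope of the response to one pulse is absolutely summable. In a counter it follows from (10) and $C(k)\ge0$. The unit $\mathsf W$ receives at most one pulse. For $k\geq0$, the response $I_{z_+}e_0(k)$ is a positive multiple of $z_+^k-(a/z_+)^k$, so its slope is eventually negative. This proves the claim.

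Choose $\beta_*$ strictly above these bounds. Proposition 5.1 with $F=\emptyset$ gives $x>1$ and $q=y$ for every integrator.

*The gates.* The sequence $-GI_{\zeta_1}^4e_E$ has slope $S(k)=\sum_{t\in E}T(k-t)$. Distinct elements of $E$ are at least $L$ apart, so at most one satisfies $0\le k-t<L$. The others contribute at most 1 in modulus. By (11), which also gives $T(d)\ge K$, we obtain

$$|S(k)-T(d)|\le1\quad(k\in E+d),\qquad S(k)\le T(d)-K+1\quad(k\notin E+d).$$

A test gate has the additional slope $\tau[Y_3]$, which never exceeds $\Gamma$. For such a gate, each $k\in E+d$ is one of the times $t_{i+1}$. Every earlier counter pulse is then at least $L$ steps old, so (10) gives $|\tau[Y_3](k)+\gamma_3C(k)|\le1$. Recalling that $\gamma_3\geq7$, we find that the slope $\tau$ of any gate satisfies

$$
\begin{array}{ll}
|\tau(k)-T(d)|\le2 & \text{if }k\in F,\\[2pt]
\tau(k)\le T(d)-5 & \text{if }k\in(E+d)\setminus F,\\[2pt]
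\tau(k)\le T(d)-K+1+\Gamma<T(d)-4-6/z & \text{if }k\notin E+d.
\end{array}
$$

Let $\beta$ be either of its thresholds. Off $F$ we have $\tau(k)<\beta$. If $k\in F$, then $k\geq1$ and $k+1\notin E+d$, so

$$0<\tau(k)-\beta\le6<z\big(\beta-\tau(k+1)\big).$$

Thus (7) holds. Both units stay above 1, and by (8) the output of the gate is exactly $e_F$.

*The equations.* It follows that each branch carries a pulse at $t_{i+1}$ exactly when execution $i$ takes that branch, and carries nothing else. Hence, for $k\ge0$, every component receives precisely the input used to define its candidate deviation. The starting pulse at $k=-1$ enters only through the initial state. So the candidate solves (3) and (5), and by uniqueness it is the run of the network. □

## 7 How to turn halting into convergence

The halting signal has size of order $z^t$, where $t$ may be arbitrarily large. We use it to make one memory jump across the minimizer, which produces a change of order 1.

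**Theorem 7.1** *Let Assumption 2.1 hold, and let $\mathcal A\subseteq\mathbb N$ be recursively enumerable. There are a regular swarm with $P$ particles and vectors $X',X''\in\mathbb Q^{2P}$ with the following property. For every $N\in\mathbb N$, the run of (2)-(3) with initial velocities and positions $X'+NX''$ has $f(p_g(0))=1$, and:*

*(a) if $N\notin\mathcal A$, then $|x_j(k)|\ge1$ for all $j$ and $k\geq0$, so that $f(p_g(k))=1$ for all $k$;*

*(b) if $N\in\mathcal A$, then $p_g(k)=O(z^k)$, with a constant depending on $N$.*

*If $\omega>1$, the swarm can be taken strongly connected. In that case the statement also holds with a positive rational matrix $\Pi$ in place of regularity.*

**Proof.** Take the network of Section 6 for a machine which halts exactly on $\mathcal A$. We add three units $\mathsf A,\mathsf B,\mathsf O$.

Put $\psi=GI_{z_+}e_0$. By (9), this sequence is bounded and

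$$\lim_{k\to\infty}\frac{\psi(k)}{z_+^k}=\frac{\eta^2\omega}{\mu(z_+)(z_+-a/z_+)}>0. \tag{12}$$

Choose rationals $b>0$ and $\theta\in(0,1/4)$ with $bz>(b+2)z_-$ and $\theta\sup|\psi|\le1/4$. Give $\mathsf A$ the baseline

$$\bar x_{\mathsf A}(k)=1+bz^k-(b+2)z_-^k,$$

the equation $\mathcal Dy_{\mathsf A}=-\theta\eta\,q_{\mathsf W}$, and zero initial deviation. The baseline equals $-1$ at $k=0$, exceeds 1 for $k\ge1$, and tends to 1.

Give $\mathsf B$ the baseline $2\bar x_{\mathsf A}-1$, the equation $\mathcal Dy_{\mathsf B}=-2\theta\eta\,q_{\mathsf W}$, and zero initial deviation. Then $x_{\mathsf B}=2x_{\mathsf A}-1$, and in particular $x_{\mathsf B}(0)=-3$.

Finally, for a rational $M>1$ to be chosen, let

$$\mathcal Dx_{\mathsf O}=\tfrac3{10}\,(1+p_{\mathsf B}-2p_{\mathsf A})+M\mu(z)z^k,\qquad x_{\mathsf O}(k)=Mz^k\ \text{ for }k=-1,0.$$

Thus $x_{\mathsf O}=Mz^k+g$, where $g$ has zero initial data and solves

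$$\mathcal Dg=\tfrac3{10}\,(1+p_{\mathsf B}-2p_{\mathsf A}). \tag{13}$$

The three new loads are $\theta\eta$, $2\theta\eta$ and $9/10$, all less than 1. The best initial value is 1, attained by $\mathsf A$.

For (a), suppose $N\notin\mathcal A$. Then $q_{\mathsf W}\equiv0$, so $x_{\mathsf A}$ and $x_{\mathsf B}$ exceed 1 for $k\ge1$ and tend to 1. Consequently $p_{\mathsf A}\equiv-1$ and $p_{\mathsf B}\to1$. The right side of (13) tends to $6/5$. Since $\bar\lambda<1$ and $\mu(1)=1$, we get $g\to6/5$. The sequence $g$ is independent of $M$, and it is the same for all $N\notin\mathcal A$. We can therefore fix one $M$ for which $x_{\mathsf O}(k)>1$ for all $k\ge0$. Together with Proposition 6.1, this proves (a) for the network.

For (b), suppose $N\in\mathcal A$. Then, for some $t\geq1$,

$$x_{\mathsf A}(k)=\bar x_{\mathsf A}(k)-\theta z^t\psi(k-t).$$

This sequence exceeds $3/4$ for $k\ge1$ and tends to 1. By (12) and $z_+>z$, it is eventually less than 1. Its minimum over $k\ge1$ is therefore attained, and equals some $\alpha\in(3/4,1)$. From then on $p_{\mathsf A}=\alpha$ and $p_{\mathsf B}=2\alpha-1$, so the right side of (13) is exactly zero. Since $\bar\lambda<z$, we obtain $x_{\mathsf O}(k)=O(z^k)$. This proves (b) for the network.

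Propositions 4.2 and 4.1 now give the required swarm. They add only positions of modulus greater than 1, mirror images and copies, so all the assertions are preserved. □

**Corollary 7.2** *Let Assumption 2.1 hold. There is one regular swarm, strongly connected if $\omega>1$, for which the following hold over rational initial states.*

*(a) No algorithm decides whether $\liminf_{k\to\infty}|f'(p_g(k))|=0$.*

*(b) No algorithm computes $\lim_{k\to\infty}f(p_g(k))$ with error less than $1/2$.*

*(c) Consider any computable stopping rule, with access to all the data and the whole past of the run. Either it never stops on some run which never improves, or it stops before the first improvement on some run with $p_g(k)\to0$.*

**Proof.** Apply Theorem 7.1 to a recursively enumerable set $\mathcal A$ which is not recursive. An algorithm as in (a) or (b) would decide $\mathcal A$. If a rule had neither defect in (c), we could simulate the run from $X'+NX''$ until the best value improves or the rule stops. One of these events must occur, and the first to occur would decide whether $N\in\mathcal A$. □

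Strong connectivity cannot be required in these results for all coefficients in Assumption 2.1.

**Proposition 7.3** *Let Assumption 2.1 hold with $\omega\le(1-\sqrt a)^2$, so that $\lambda_1,\lambda_2\in(0,1)$. Let $\Pi$ be rational, with positive diagonal and a strongly connected graph. Then, from any rational initial state, all particles converge to a common point, which can be computed to any prescribed accuracy.*

**Proof.** Put $\tilde x_j(k)=(x_j(k)-\lambda_1x_j(k-1))/(1-\lambda_1)$. Since $(1-\lambda_1)(1-\lambda_2)=\omega$, iteration (2) becomes

$$
\begin{aligned}
\tilde x_j(k+1)&=\lambda_2\tilde x_j(k)+(1-\lambda_2)\sum_h\pi_{jh}p_h(k),\\
x_j(k+1)&=\lambda_1x_j(k)+(1-\lambda_1)\tilde x_j(k+1).
\end{aligned}
$$

Let $J_k$ be the smallest interval containing all the points $x_j(k),\tilde x_j(k),p_j(k)$. These intervals are nested and have computable endpoints. It suffices to show that their lengths tend to zero.

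By (3), $|p_j(k)|$ is nonincreasing, with a limit $\nu_j$, and $|x_j(k)|\geq\nu_j$. Hence

$$\nu_j\le\limsup_k|x_j(k)|\le\limsup_k|\tilde x_j(k)|\le\sum_h\pi_{jh}\nu_h .$$

If $\nu_j$ is maximal, every informant of $j$ has the same limit. By strong connectivity, all $\nu_j$ equal one number $\nu$.

Now $x_j(k+1)$ has modulus at least $\nu$. It is a convex combination, with fixed positive weights, of $x_j(k)$, $\tilde x_j(k)$ and the memories of the informants of $j$. All these points have modulus at most $\nu+o(1)$, so they all lie within $o(1)$ of $x_j(k+1)$. They include $p_j(k)$, and the graph is connected. Therefore the length of $J_k$ tends to zero. □

**Remark 7.1** The usual constriction setting [8] gives $a\approx0.7298$. It gives $\omega\approx1.496$ when the random factors are replaced by their mean, and $\omega\approx2.992$ when they are replaced by 1. Both pairs fall in the range where Theorem 7.1 allows strong connectivity.

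**Remark 7.2** A swarm which starts on a line, with velocities along that line, remains on it. By choosing a line through the minimizer, the construction of Theorem 7.1 carries over, after rescaling, to every strictly convex quadratic in every dimension.

## 8 Conclusions

The eigenvalue condition of [5] cannot be completed to an exact computable test for stationarity of the time-invariant iteration. This holds already on $x^2$, for every admissible rational pair $(a,\omega)$ and a suitable fixed neighbourhood graph. In particular, no algorithm can select exactly those runs which need a safeguard such as the linesearch of [5].

For strongly connected swarms whose particles inform themselves, the final value on $x^2$ is computable when $\omega\le(1-\sqrt a)^2$, and is not computable in general when $\omega>1$. We have not settled the intermediate range.

The construction relies on exact cancellations and on specially chosen initial states. Whether undecidability persists under perturbation of the initial state, or for the classical iteration attracted only by $p_j$ and $p_g$, remains open here.
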